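# Sharp Gradient Summability for Direct Search Based on Sufficient Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study direct search with sufficient decrease and step-size expansion on smooth functions that are bounded below. Huang and Zhang proved that the gradients tend to zero for deterministic polling directions, and asked whether this holds almost surely for random ones. We show that it does when the probability of polling a good descent direction is at least the classical threshold, and we determine how summable the gradients are. For a Lipschitz gradient and a quadratic forcing function, $\sum_k\|\nabla f(x_k)\|^2$ is almost surely finite above the threshold and has an exponential tail. At the threshold, $\sum_k\|\nabla f(x_k)\|^4$ is almost surely finite and exceeds $t$ with probability $O(t^{-1/2})$. The exponents $2$, $4$, and $1/2$ are best possible. We also find the optimal exponents for Hölder gradients and all power forcing functions. Without step-size expansion, the gradients need not tend to zero.

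**Keywords:** derivative-free optimization, direct search, probabilistic descent, gradient convergence, supermartingale

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth and bounded below, and only its values are available. Direct search [7, 11] approaches (1.1) by polling points at a distance $\alpha_k$ from the iterate $x_k$. We treat the version that accepts a point if it lowers $f$ by more than a forcing term $\rho(\alpha_k)$. The step size is multiplied by $\gamma>1$ after a success and by $\theta<1$ after a failure.

**Direct search and known convergence results.** Suppose that $\nabla f$ is Lipschitz and that the direction sets span $\mathbb R^n$ positively in a uniform way. Then $\liminf_k\|\nabla f(x_k)\|=0$ [11, Theorem 3.11]. For $\rho(\alpha)=c\alpha^2$, a gradient of norm at most $\epsilon$ appears within $O(\epsilon^{-2})$ iterations [14]. Huang and Zhang [9, Theorem 4.1] proved the full limit

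$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0\tag{1.2}$$

for $\rho(\alpha)=c\alpha^p$ with $p>1$. The limit (1.2) for $\gamma>1$ also appears in Kungurtsev, Rinaldi, and Zeffiro [13, Theorem 3.1] and in [7, Theorem 2.2]. Two questions are left open in [9]: whether (1.2) holds for random directions, and whether it holds for $\gamma=1$.

**Recent developments.** The theory for random directions involves the thresholds

$$q_0=\frac{\log(1/\theta)}{\log(\gamma/\theta)},\qquad m_0=\log_2\Big(1-\frac{\log\theta}{\log\gamma}\Big).\tag{1.3}$$

Suppose that each poll contains a good descent direction with conditional probability at least $q$. Gratton, Royer, Vicente, and Zhang [8] proved that $\liminf_k\|\nabla f(x_k)\|=0$ almost surely if $q\ge q_0$. For $q>q_0$, they also bounded the first time at which the gradient is small. Their results apply to $m$ independent uniform directions when $m>m_0$.

Huang and Zhang [10] showed that the method can fail on convex functions when $m<m_0$. Apart from a one-dimensional example, they leave the case $m=m_0$ open. This case includes a single random direction with $\gamma=1/\theta$.

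For trust-region methods with random models, (1.2) is known to hold almost surely [4]. That proof uses a decrease proportional to the gradient norm times the radius, which an accepted polling step need not provide.

**Contribution.** Let $\nabla f$ be $\nu$-Hölder, let $\rho(\alpha)=c\alpha^p$, and put $r=p/\min\{\nu,p-1\}$. Thus $r=2$ in the standard setting $\nu=1$, $p=2$. Our hypothesis on the directions (Assumption 2.1) has a probability parameter $q\ge q_0$. It covers the deterministic sets of [9], the random sets of [8], and $m\ge m_0$ uniform directions. Theorem 4.1 shows that, almost surely,

$$\sum_{k=0}^\infty\|\nabla f(x_k)\|^{r}<\infty\ \text{ if }q>q_0,\qquad\sum_{k=0}^\infty\|\nabla f(x_k)\|^{2r}<\infty\ \text{ if }q=q_0,\tag{1.4}$$

and it bounds the tails of both sums. Neither exponent can be lowered (Theorem 5.1).

In particular, (1.2) holds almost surely, also when $m=m_0$. Moreover, (1.4) bounds the total number of iterates with a large gradient, whereas the bounds in [8, 14] stop at the first small gradient. To our knowledge, (1.4) is new, and no complexity bound was known for $q=q_0$.

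Two further results complete the picture. The limit (1.2) can fail for $\gamma=1$ (Proposition 5.1). For $\gamma>1$ and the random sets of [8], it holds almost surely with any uniformly continuous gradient and any nondecreasing $\rho(\alpha)=o(\alpha)$ (Theorem 6.1).

**Organization.** The method is described in Section 2, and basic estimates are gathered in Section 3. Section 4 proves the main theorem, and Section 5 shows that it is sharp. Section 6 weakens the smoothness assumption. Section 7 lists what remains open.

## 2 Framework and assumptions of the algorithm

We use the method of [9] and allow its directions to be random.

---

**Algorithm 2.1** Direct search based on sufficient decrease

Given $x_0\in\mathbb R^n$, $\alpha_0>0$, $0<\theta<1<\gamma$, and $\rho:(0,\infty)\to(0,\infty)$, repeat for $k=0,1,\dots$

1. Choose a nonempty finite set $\mathcal D_k$ of unit vectors, possibly at random.
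2. Call the iteration successful if some $d\in\mathcal D_k$ satisfies
$$f(x_k)-f(x_k+\alpha_kd)>\rho(\alpha_k).\tag{2.1}$$
3. After a success, take any such $d$ and let $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\gamma\alpha_k$. After a failure, let $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

---

Let $\{\mathcal F_k\}$ be a filtration, with $\mathcal F_0$ trivial, such that $\mathcal D_k$ and $x_{k+1}$ are $\mathcal F_{k+1}$-measurable. Then $x_k$ and $\alpha_k$ are $\mathcal F_k$-measurable. We write $g_k=\nabla f(x_k)$, and $Y_k$ is the indicator that iteration $k$ is successful. Relations involving conditional expectations are meant almost surely.

**Definition 2.1** ([8, 11])**.** For a finite set $\mathcal D$ of unit vectors, let $\operatorname{cm}(\mathcal D,v)=\max_{d\in\mathcal D}d^{\mathsf T}v/\|v\|$ if $v\ne0$, and let $\operatorname{cm}(\mathcal D,0)=1$. Put $\operatorname{cm}(\mathcal D)=\min_{v\neq0}\operatorname{cm}(\mathcal D,v)$. For $\kappa\in(0,1]$, the sets $\mathcal D_k$ are *$q$-probabilistically $\kappa$-descent* if

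$$\mathbb P\big(\operatorname{cm}(\mathcal D_k,-g_k)\ge\kappa\mid\mathcal F_k\big)\ge q\quad\text{for all }k.$$

We need only the following weaker property.

**Assumption 2.1.** *There are $q\in[q_0,1]$ and $b\ge1$ such that*

$$\mathbb P\big(\operatorname{cm}(\mathcal D_k,-g_k)>t\mid\mathcal F_k\big)\ge q-bt\quad\text{for all }k\ge0\text{ and }t>0.$$

**Assumption 2.2.** *We have $\rho(\alpha)=c\alpha^p$ with $c>0$ and $p>1$.*

By *uniform polling* we mean that $\mathcal D_k$ consists of $m$ independent uniform points of the unit sphere, drawn independently of $\mathcal F_k$.

**Proposition 2.1.** *Assumption 2.1 holds in each of the following cases.*

(a) *The sets are $q$-probabilistically $\kappa$-descent with $q\ge q_0$. Here $b=1/\kappa$. This includes, with $q=1$, the deterministic condition $\operatorname{cm}(\mathcal D_k)\ge\kappa$ of [9].*

(b) *The polling is uniform with $m\ge m_0$. Here $q=1-2^{-m}$ and $b=m\sqrt n$, and $q=q_0$ exactly when $m=m_0$.*

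**Proof.** (a) For $t<\kappa$ the probability in Assumption 2.1 is at least $q$. For $t\ge\kappa$ we have $q-bt\le0$.

(b) Let $X$ be the first coordinate of a uniform unit vector. We claim that $\mathbb P(X\le t)\le1/2+t\sqrt n$ for $t>0$. This is clear for $n=1$. For $n=2$ and $t\le1$, we have $\mathbb P(0<X\le t)=\arcsin(t)/\pi\le t/2$. For $n\ge3$, the density of $X$ is at most $\Gamma(n/2)/[\sqrt\pi\,\Gamma((n-1)/2)]\le\sqrt n$. This proves the claim.

Since $s\mapsto s^m$ is $m$-Lipschitz on $[0,1]$, we get $\mathbb P(X\le t)^m\le2^{-m}+mt\sqrt n$. Rotational invariance now gives the required inequality. Finally, $q_0=1-2^{-m_0}$ by (1.3). □

**Remark 2.1.** No restriction is placed on which successful direction is accepted. We do require $x_{k+1}=x_k$ after a failure, so the variant in [9, Remark 2.1(a)] is not covered.

## 3 Preliminary results

The objective function is subject to the following conditions.

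**Assumption 3.1.** *The function $f$ is of class $C^1$, and $\inf f>-\infty$.*

**Assumption 3.2.** *There are $L>0$ and $\nu\in(0,1]$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$.*

Under Assumptions 2.2, 3.1, and 3.2, we set

$$\beta=\min\{\nu,p-1\},\qquad r=\frac p\beta,\qquad\bar\alpha=\Big[\frac{\alpha_0^p+\gamma^p(f(x_0)-\inf f)/c}{1-\theta^p}\Big]^{1/p},\qquad H=c\bar\alpha^{p-1}+L\bar\alpha^\nu.$$

The first lemma is known (see [8, 11]). We include its short proof.

**Lemma 3.1.** *Under Assumption 3.1, every run of Algorithm 2.1 has the following properties.*

(a) *If $\rho$ is nondecreasing, then $\alpha_k\to0$.*

(b) *Under Assumption 2.2, $\sum_k\alpha_k^p\le\bar\alpha^p$.*

**Proof.** (a) Fix $a>0$. Each success with $\alpha_k\ge a$ lowers $f$ by at least $\rho(a)$, so there are finitely many of them. Afterwards, the step size is multiplied by $\theta$ whenever it is at least $a$. Hence $\limsup_k\alpha_k\le\gamma a$.

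(b) We have $\alpha_{k+1}^p\le\theta^p\alpha_k^p+\gamma^p[f(x_k)-f(x_{k+1})]/c$ for every $k$. Sum over $k<N$, rearrange, and let $N\to\infty$. □

We normalize the gradient norm and the step size by

$$u_k=\frac{\|g_k\|}{bH},\qquad a_k=\Big(\frac{\alpha_k}{\bar\alpha}\Big)^\beta.$$

The next lemma contains all that the main proof uses about $f$ and $\mathcal D_k$.

**Lemma 3.2.** *Under Assumptions 2.1, 2.2, 3.1, and 3.2, we have*

(a) $u_k\le1$ *and* $\sum_ka_k^r\le1$;

(b) $|u_{k+1}-u_k|\le a_kY_k$;

(c) $\mathbb P(Y_k=1\mid\mathcal F_k)\ge q-a_k/u_k$ *on the event* $\{u_k>0\}$.

**Proof.** By Assumption 3.2, every unit vector $d$ and every $\alpha>0$ satisfy

$$f(x_k)-f(x_k+\alpha d)\ge-\alpha g_k^{\mathsf T}d-L\alpha^{1+\nu}.\tag{3.1}$$

Since $\alpha_k\le\bar\alpha$, we also have

$$c\alpha_k^{p-1}+L\alpha_k^\nu\le Ha_k.\tag{3.2}$$

(a) The bound on the sum is Lemma 3.1(b). If $g_k\ne0$, take $d=-g_k/\|g_k\|$ and $\alpha=\bar\alpha$ in (3.1). The left side is at most $f(x_0)-\inf f\le c\bar\alpha^p$, so $\|g_k\|\le H\le bH$.

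(b) By (3.2), $\|g_{k+1}-g_k\|\le L\alpha_k^\nu Y_k\le Ha_kY_k$.

(c) By (3.1) and (3.2), the iteration succeeds if $\operatorname{cm}(\mathcal D_k,-g_k)>T$, where $T=a_k/(bu_k)$. The variable $T$ is $\mathcal F_k$-measurable. For each integer $i\ge1$, Assumption 2.1 applies with $t=\lceil iT\rceil/i\geq T$, because this variable takes countably many values. Letting $i\to\infty$ gives the lower bound $q-bT$. □

## 4 Main results

Section 4.1 presents the theorem and its consequences. Section 4.2 constructs a supermartingale, and Section 4.3 derives the theorem from it.

### 4.1 Main theorem and proof strategy

Put $\omega=1+\log(\bar\alpha/\alpha_0)\ge1$ and $\Lambda=\omega(bH)^r$.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2, 3.1, and 3.2 hold for Algorithm 2.1. There is a constant $C$, depending only on $\theta,\gamma,p,\nu,q$, such that the following hold for all $t>0$.*

(a) *If $q>q_0$, then*

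$$\mathbb P\Big(\sum_{k=0}^\infty\|\nabla f(x_k)\|^r>C\Lambda t\Big)\le e^{1-t}.$$

(b) *If $q=q_0$, then*

$$\mathbb P\Big(\sum_{k=0}^\infty\|\nabla f(x_k)\|^{2r}>\Lambda^2t\Big)\le\frac C{\sqrt t}.$$

*In both cases the series converges almost surely, and hence $\|\nabla f(x_k)\|\to0$ almost surely.*

In the deterministic setting of [9], the sum in (a) is not random, so it is at most $C\Lambda$.

Let $N_\epsilon$ be the number of indices $k$ with $\|g_k\|>\epsilon$. The inequality $\epsilon^sN_\epsilon\le\sum_k\|g_k\|^s$ gives the following complexity bound.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\epsilon>0$,*

$$N_\epsilon\le C\Lambda\,[1+\log(1/\delta)]\,\epsilon^{-r}\ \text{ if }q>q_0,\qquad N_\epsilon\le C^2\Lambda^2\delta^{-2}\epsilon^{-2r}\ \text{ if }q=q_0.$$

For example, take uniform polling with $\nu=1$ and $p=2$. Fix $\delta$, $m$, $L$, $f(x_0)-\inf f$, and the parameters of the algorithm. Then $N_\epsilon=O(n\epsilon^{-2})$ if $m>m_0$, and $N_\epsilon=O(n^2\epsilon^{-4})$ if $m=m_0$. For $m<m_0$, the iterates stay away from the minimizers of a differentiable convex function with positive probability, provided that $x_0$ is not stationary [10, Theorem 3.2]. Thus $m\ge m_0$ is the exact condition under which uniform polling guarantees (1.2) almost surely.

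The proof constructs a nonnegative supermartingale whose increments are comparable in absolute value to $(u_k+a_k)^r$. If $q>q_0$, its drift is of the same order, and this gives the exponent $r$. If $q=q_0$, the drift is too weak for this purpose. However, a nonnegative supermartingale has finite quadratic variation, and this gives the exponent $2r$.

Two of the ingredients have precedents. Potentials that penalize a small step size logarithmically are used for evolution strategies in [1]. The finiteness of quadratic variation and its weak-type estimate go back to Austin [3] and Burkholder [5]. We prove the version that we need.

### 4.2 A potential function and a supermartingale

In the rest of this section, the assumptions of Theorem 4.1 are in force. All constants, including those in $O(\cdot)$, depend only on $\theta,\gamma,p,\nu,q$. Define

$$W_k=u_k+a_k\in(0,2],\qquad t_k=\frac{a_k}{W_k}\in(0,1],\qquad V_k=W_k^r\big(2-\log t_k-\sqrt{t_k}\big)>0,$$

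and

$$\mu=\beta[q\log\gamma+(1-q)\log\theta]=\beta(q-q_0)\log(\gamma/\theta)\ge0.$$

The term $\sqrt{t_k}$ is needed when $\mu=0$. It creates a small drift that absorbs both the change of the gradient and the loss in Lemma 3.2(c).

**Lemma 4.1.** *There are constants $\bar t\in(0,1/2)$ and $C_1\ge1$ such that $|V_{k+1}-V_k|\le C_1W_k^r$ for all $k$. Moreover, on the event $\{t_k\le\bar t\}$,*

$$|V_{k+1}-V_k|\ge W_k^r/C_1\qquad\text{and}\qquad\mathbb E[V_{k+1}-V_k\mid\mathcal F_k]\le-\mu W_k^r.$$

**Proof.** Let $\xi_k=\log(a_{k+1}/a_k)$. It equals $\beta\log\gamma$ if $Y_k=1$ and $\beta\log\theta$ otherwise. By Lemma 3.2(b), $|W_{k+1}-W_k|$ is at most $\gamma^\beta a_k$ after a success and at most $a_k$ after a failure. Hence

$$W_{k+1}=(1+\eta_k)W_k,\qquad t_{k+1}=\frac{t_ke^{\xi_k}}{1+\eta_k},\qquad|\eta_k|\le\gamma t_k.\tag{4.1}$$

Suppose first that $t_k\le1/(2\gamma)$, so that $|\eta_k|\le1/2$. By (4.1),

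$$\frac{V_{k+1}}{W_k^r}=(1+\eta_k)^r\Big[2-\log t_k-\xi_k+\log(1+\eta_k)-\frac{\sqrt{t_k}\,e^{\xi_k/2}}{\sqrt{1+\eta_k}}\Big].$$

The bracket is $O(\log(1/t_k))$. Each of $(1+\eta_k)^r-1$, $\log(1+\eta_k)$, and $(1+\eta_k)^{-1/2}-1$ is $O(t_k)$. Therefore

$$\frac{V_{k+1}-V_k}{W_k^r}=-J_k+O\big(t_k\log(1/t_k)\big),\qquad J_k=\xi_k+\sqrt{t_k}\,(e^{\xi_k/2}-1).\tag{4.2}$$

The two terms of $J_k$ have the same sign, so

$$\beta\min\{\log\gamma,\log(1/\theta)\}\le|J_k|=O(1).\tag{4.3}$$

Given $\mathcal F_k$, the variable $J_k$ has two possible values, and the larger one corresponds to success. Since $u_k\ge W_k/2$, Lemma 3.2(c) shows that success has conditional probability at least $q-2t_k$. Hence

$$\mathbb E[J_k\mid\mathcal F_k]\ge\mu+\sigma\sqrt{t_k}-O(t_k),\qquad\sigma=q\gamma^{\beta/2}+(1-q)\theta^{\beta/2}-1.\tag{4.4}$$

Because $e^s-1>s$ for $s\ne0$, we have $\sigma>\mu/2\ge0$.

Choose $\bar t\le1/(2\gamma)$ so small that two conditions hold for $t_k\le\bar t$. First, the error terms in (4.2) and (4.4) together are at most $\sigma\sqrt{t_k}$. Second, the error term in (4.2) is at most half the left side of (4.3). This proves all the assertions on $\{t_k\le\bar t\}$.

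If $t_k>\bar t$, then (4.1) gives $W_{k+1}\le(1+\gamma)W_k$ and $t_{k+1}\ge\theta\bar t/(1+\gamma)$. Thus $V_k$ and $V_{k+1}$ are both $O(W_k^r)$, and so is their difference. □

The iterations with $t_k>\bar t$ can be charged to the budget $\sum_ka_k^r\le1$. Put $U_k=W_k^r/\omega$, and note that

$$\|g_k\|^r\le\Lambda U_k.\tag{4.5}$$

**Lemma 4.2.** *There are a constant $C_0\ge1$ and a nonnegative adapted process $\{M_k\}$ such that $M_0\le C_0$ and, for all $k$,*

$$U_k\le C_0,\qquad U_k/C_0\le|M_{k+1}-M_k|\le C_0U_k,\qquad\mathbb E[M_{k+1}-M_k\mid\mathcal F_k]\le-\mu U_k.$$

**Proof.** Let $C_2=(C_1+\mu+1)\bar t^{-r}$, and define $M_k$ by

$$\omega M_k=V_k+C_2\Big(1-\sum_{j<k}a_j^r\,\mathbf 1\{t_j>\bar t\}\Big).$$

Lemma 3.2(a) gives $M_k\ge0$. Also $U_k\le2^r$ and $V_0\le2^r[2+\log(2/a_0)]\le3\cdot2^r\omega$, so $M_0\le3\cdot2^r+C_2$.

On $\{t_k\le\bar t\}$, we have $\omega(M_{k+1}-M_k)=V_{k+1}-V_k$, and Lemma 4.1 applies. On $\{t_k>\bar t\}$, we have $\bar tW_k<a_k\le W_k$, and therefore

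$$-(C_1+C_2)U_k\le M_{k+1}-M_k\le-(\mu+1)U_k.$$

The assertions hold with $C_0=3\cdot2^r+C_1+C_2$. □

### 4.3 Proof of Theorem 4.1

**Proof.** Write $I_k=M_{k+1}-M_k$. By Lemma 4.2, $|I_k|\le C_0^2$.

(a) Here $\mu>0$. Let $\zeta=\min\{C_0^{-2},\mu/(2C_0^3)\}$. Since $e^s\le1+s+s^2$ for $|s|\le1$, Lemma 4.2 gives

$$\mathbb E[e^{\zeta I_k}\mid\mathcal F_k]\le1-\zeta\mu U_k+\zeta^2C_0^3U_k\le e^{-\zeta\mu U_k/2}.$$

Thus $\exp\big(\zeta M_k+\frac{\zeta\mu}2\sum_{j<k}U_j\big)$ is a supermartingale whose initial value is at most $e$. Since $M_k\ge0$, monotone convergence yields

$$\mathbb E\exp\Big(\frac{\zeta\mu}2\sum_{k=0}^\infty U_k\Big)\le e.$$

Markov's inequality and (4.5) prove (a) with $C=2/(\zeta\mu)$.

(b) Let $s=\sqrt t$. We prove the bound with $C=5C_0^3$, so we may assume that $s\ge C_0^2$. Let $\tau=\inf\{k:M_k>s\}$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\tau<\infty)\le C_0/s$, and we have $0\le M_{k\wedge\tau}\le2s$.

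The function $\psi(x)=x(4s-x)$ is nonnegative and nondecreasing on $[0,2s]$. It satisfies

$$\psi(M_{k+1})=\psi(M_k)+\psi'(M_k)I_k-I_k^2.$$

Multiply by $\mathbf 1\{k<\tau\}$, take expectations, and sum over $k$. Since $\mathbb E[I_k\mid\mathcal F_k]\le0$, we obtain

$$\mathbb E\sum_{k<\tau}U_k^2\le C_0^2\,\mathbb E\sum_{k<\tau}I_k^2\le C_0^2\psi(M_0)\le4C_0^3s.$$

Consequently,

$$\mathbb P\Big(\sum_{k=0}^\infty U_k^2>s^2\Big)\le\mathbb P(\tau<\infty)+\frac{4C_0^3s}{s^2}\le\frac{5C_0^3}s,$$

and (b) follows from (4.5).

In both cases, letting $t\to\infty$ shows that the series converges almost surely. □

## 5 Sharpness of the main theorem

We now show that the exponents $r$ and $2r$, the tail $t^{-1/2}$, and the condition $\gamma>1$ cannot be improved.

**Theorem 5.1.** *Fix $\theta,\gamma,\alpha_0$, a forcing function as in Assumption 2.2, $\nu\in(0,1]$, and $q\in[q_0,1]$. There is an instance of Algorithm 2.1 in $\mathbb R^2$, deterministic if $q=1$, that satisfies Assumptions 2.1, 3.1, and 3.2 and has the following properties.*

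(a) *Every run satisfies $\sum_k\|g_k\|^s=\infty$ for all $s\in(0,r)$.*

(b) *If $q=q_0$, then almost surely $\sum_k\|g_k\|^s=\infty$ for all $s\in(0,2r)$. Moreover, there is $c_0>0$ such that $\mathbb P(\sum_k\|g_k\|^{2r}>t)\ge c_0/\sqrt t$ for all $t\ge1$.*

*If $p\le1+\nu$, then in every dimension there is a convex $C^\infty$ function satisfying Assumptions 3.1 and 3.2 for which (a) holds with arbitrary direction sets. For the same function, the conclusions of (b) hold with uniform polling and $m=m_0$.*

### 5.1 A random walk and a slowly decreasing function

As in [4, 8, 10], we compare $\log\alpha_k$ with a random walk. Let $\xi_0,\xi_1,\dots$ be independent, each equal to $\log\gamma$ with probability $q_0$ and to $\log\theta$ otherwise. Then $\mathbb E\xi_k=0$ and $|\xi_k|\le\ell:=\log(\gamma/\theta)$. Put

$$S_k=\sum_{j<k}\xi_j,\qquad R_0=0,\qquad R_{k+1}=\max\{R_k-\xi_k,0\}.$$

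Estimates of the following type are classical (see, e.g., [12]). We give direct proofs.

**Lemma 5.1.** *There is $K>0$ such that, for all $N\ge1$,*

$$\mathbb E\sum_{k<N}e^{-R_k}\le K\sqrt N\qquad\text{and}\qquad\mathbb P\Big(\sum_{k<N}e^{S_k}\le K\Big)\ge\frac1{K\sqrt N}.$$

**Proof.** Let $\psi(x)=x+e^{-x}$ for $x\ge0$ and $\psi(x)=1$ for $x<0$. This function is convex and $C^1$, and $\psi(R_{k+1})=\psi(R_k-\xi_k)$. The quantity $\psi(R_{k+1})-\psi(R_k)+\psi'(R_k)\xi_k$ is therefore nonnegative. When $\xi_k=\log\theta$, it equals $e^{-R_k}(\theta-1-\log\theta)>0$. Taking expectations and summing gives

$$(1-q_0)(\theta-1-\log\theta)\,\mathbb E\sum_{k<N}e^{-R_k}\le\mathbb E\psi(R_N)-1\le\mathbb ER_N.$$

Since $R_{k+1}^2\le(R_k-\xi_k)^2$, we have $\mathbb ER_N^2\le N\ell^2$. The first estimate follows.

For the second, let $D=4\ell\sqrt N$ and $T=\inf\{k:S_k>\ell\text{ or }S_k\le-D\}$. The martingale $S_{k\wedge T}$ takes values in $[-D-\ell,2\ell]$. It therefore converges, which forces $T<\infty$ almost surely. Let $A=\{S_T\le-D\}$. Optional stopping gives

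$$\mathbb P(A)\ge\frac\ell{D+2\ell}\ge\frac\ell{2D},\qquad\mathbb P(A\mid\xi_0,\dots,\xi_{k-1})\le\frac{2\ell-S_k}D\ \text{ on }\{k<T\}.$$

Telescoping $e^{S_{k\wedge T}/2}$ gives $(\mathbb Ee^{\xi_0/2}-1)\,\mathbb E\sum_{k<T}e^{S_k/2}\le e^\ell$, where $\mathbb Ee^{\xi_0/2}>1$. Also, $(2\ell-s)e^{s/2}$ is bounded for $s\le\ell$. Hence, with $K_1$ independent of $N$,

$$\mathbb E\Big[\mathbf 1_A\sum_{k<T}e^{S_k}\Big]\le\frac1D\,\mathbb E\sum_{k<T}(2\ell-S_k)e^{S_k}\le\frac{K_1}D.$$

By Markov's inequality, the event $A\cap\{\sum_{k<T}e^{S_k}\le4K_1/\ell\}$ has probability at least $\ell/(4D)=1/(16\sqrt N)$.

By Kolmogorov's inequality, the event $\{\max_{j\le N}(S_{T+j}-S_T)\le D/2\}$ has probability at least $3/4$. It is independent of the previous event by the strong Markov property. When both occur, $\sum_{k<N}e^{S_k}\le4K_1/\ell+Ne^{-2\ell\sqrt N}$, which is bounded in $N$. □

Fix a positive nonincreasing $w\in C^\infty(\mathbb R)$ that is constant on $(-\infty,0]$ and equals $1/(z\log^2z)$ on $[3,\infty)$. The function $\log w$ is Lipschitz, and every positive power of $w$ is bounded together with each of its derivatives. Let

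$$\phi(z)=\int_z^\infty w(s)\,ds,\qquad\lambda=\frac1{p-1}.$$

Then $\phi$ is positive, convex, and decreasing. Denote the first coordinate of $x_k$ by $z_k$, and put $w_k=w(z_k)$.

**Lemma 5.2.** *Let Assumption 2.2 hold, let $x_0=0$, and suppose that $f(x_k)=\phi(z_k)$ for all $k$.*

(a) *We have $\sum_kw_k^s=\infty$ for $0<s<1+\lambda$.*

(b) *Suppose that $Y_k\le B_k$, where the $B_k$ are independent Bernoulli variables with mean $q_0$. Then almost surely $\sum_kw_k^s=\infty$ for all $0<s<2(1+\lambda)$. Moreover, for each $s>0$ there is $c_0>0$ such that $\mathbb P(\sum_kw_k^s>t)\ge c_0/\sqrt t$ for $t\ge1$.*

**Proof.** After a success, $0<z_{k+1}-z_k\le\alpha_k$ and $c\alpha_k^p<w_k\alpha_k$. Thus $\{w_k\}$ is nonincreasing, and successful steps satisfy $\alpha_k\le(w_k/c)^\lambda\le(w_0/c)^\lambda$. Since $\log w$ is Lipschitz, $w_k/w_{k+1}$ is bounded. Hence $\alpha_{k+1}/w_{k+1}^\lambda$ is bounded after a success, and this ratio decreases after a failure. So there is a deterministic $K_2$ such that

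$$\alpha_k\le K_2w_k^\lambda\quad\text{for all }k.\tag{5.1}$$

We claim that if a run satisfies

$$\sum_{2^j\le k<2^{j+1}}\alpha_k=O\big(2^{j\zeta}w_{2^j}^\lambda\big)\quad\text{as }j\to\infty\tag{5.2}$$

for some $\zeta>0$, then $\sum_kw_k^s=\infty$ for $0<s<(1+\lambda)/\zeta$.

Indeed, suppose that $\sum_kw_k^s<\infty$. Monotonicity gives $w_{2^j}=O(2^{-j/s})$. Then (5.2) gives $z_{2^j}=O(j2^{j\chi})$ with $\chi=\max\{0,\zeta-\lambda/s\}$. By the form of $w$, we get $1/w_{2^j}=O(j^32^{j\chi})$. Comparing the two bounds on $w_{2^j}$ yields $1/s\le\chi$, that is, $s\zeta\ge1+\lambda$. This proves the claim.

(a) By (5.1), condition (5.2) holds with $\zeta=1$.

(b) Let $\xi_k=B_k\log\gamma+(1-B_k)\log\theta$, so that $\alpha_{k+1}\le\alpha_ke^{\xi_k}$. Fix $j$, and let $R_k^{(j)}$ follow the recursion for $R_k$, started from $0$ at time $2^j$. By (5.1) and induction,

$$\alpha_k\le K_2w_{2^j}^\lambda\exp(-R_k^{(j)})\quad\text{for }k\ge2^j.$$

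By Lemma 5.1 and Markov's inequality, the sum of $\exp(-R_k^{(j)})$ over $2^j\le k<2^{j+1}$ exceeds $j^22^{j/2}$ with probability at most $K/j^2$. By the Borel–Cantelli lemma, almost surely (5.2) holds for every $\zeta>1/2$. The claim gives the first assertion.

Finally, $z_N\le\alpha_0\sum_{k<N}e^{S_k}$. By Lemma 5.1, with probability at least $1/(K\sqrt N)$ we have $w_k\ge w(\alpha_0K)$ for all $k\le N$. Taking $N=\lceil t/w(\alpha_0K)^s\rceil$ gives the second assertion. □

### 5.2 Proof of Theorem 5.1

**Proof.** For a small $\eta\in(0,1]$, let $h=\eta w^{\nu\lambda}$ and

$$f(z,y)=\phi(z)+h(z)\sin y+|y|^{1+\nu}.$$

This function is bounded below. Its gradient is the sum of a bounded Lipschitz map and the map $(0,(1+\nu)|y|^\nu\operatorname{sgn}y)$, so it is $\nu$-Hölder.

Let $B_k$ be independent Bernoulli variables with mean $q$. Take $\mathcal D_k=\{\pm e_1,\pm e_2\}$ if $B_k=1$, and $\mathcal D_k=\{-e_1\}$ otherwise. Assumption 2.1 holds by Proposition 2.1(a). Start from $x_0=0$, and accept $e_1$ whenever it is polled and satisfies (2.1).

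We show that the iterates stay on the line $y=0$. On this line, $-e_1$ never succeeds. If $e_1$ fails at $(z,0)$ with step size $\alpha$, then

$$\alpha w(z+\alpha)\le\phi(z)-\phi(z+\alpha)\le c\alpha^p.$$

It follows that $w(z)\le K_3\alpha^{p-1}$ for a constant $K_3$. For $\alpha\le1$ this uses the Lipschitz continuity of $\log w$, and for $\alpha>1$ it uses the boundedness of $w$. Choose $\eta\le K_3^{-\nu\lambda}$. Then $h(z)\le\alpha^\nu$, and

$$f(z,\pm\alpha)-f(z,0)\ge-h(z)\alpha+\alpha^{1+\nu}\ge0.$$

So $\pm e_2$ fail as well.

Hence $f(x_k)=\phi(z_k)$ and $Y_k\le B_k$. Moreover, $g_k=(-w_k,h(z_k))$, so $\|g_k\|\ge\eta w_k^{\beta\lambda}$. Since $r\beta\lambda=1+\lambda$, Lemma 5.2 gives (a) and (b).

If $p\le1+\nu$, then $r=1+\lambda$. Take $x_0=0$ and $f(x)=\phi(e_1^{\mathsf T}x)$ on $\mathbb R^n$. Then $\|g_k\|=w_k$, and Lemma 5.2(a) applies to arbitrary direction sets. For uniform polling with $m=m_0$, let $B_k$ indicate that some vector of $\mathcal D_k$ has a positive first coordinate. These variables are independent with mean $1-2^{-m}=q_0$, and $Y_k\le B_k$. Thus Lemma 5.2(b) applies. □

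### 5.3 Failure without step-size expansion

The next result answers the question in [9] about $\gamma=1$. For pattern search with simple decrease, examples in which the gradients do not tend to zero are due to Audet [2].

**Proposition 5.1.** *Set $\gamma=1$ in Algorithm 2.1, and fix $\theta$, $\alpha_0$, and a forcing function as in Assumption 2.2. There is an $f\in C^\infty(\mathbb R^2)$, bounded below and with Lipschitz gradient, such that the following holds. If $x_0=0$, $\mathcal D_k=\{\pm e_1,\pm e_2\}$, and $e_1$ is accepted whenever it succeeds, then $\limsup_k\|g_k\|\ge1$.*

**Proof.** First run the method on $\phi$ from $0$ with the directions $\pm1$. Since $\phi$ is bounded below, each step size $\alpha_0\theta^j$ eventually fails, say at the point $\bar z_j$. The sequence $\{\bar z_j\}$ is nondecreasing, and $w(\bar z_j+\alpha_0)\le c(\alpha_0\theta^j)^{p-1}$. Hence $\bar z_j/j\to\infty$, and the set $\mathcal J=\{j:\bar z_{j+1}-\bar z_j>3\}$ is infinite.

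Take a smooth function $\varphi$ supported in $(0,3)$ and equal to $1$ on $[1,2]$. Define

$$h(z)=\sum_{j\in\mathcal J}\varphi(z-\bar z_j),\qquad f(z,y)=\phi(z)+h(z)\sin y.$$

The summands have disjoint supports, so $f$ is bounded below and has a bounded Hessian. Also, $h$ vanishes at every $\bar z_j$.

By induction, the run on $f$ reproduces the run on $\phi$ along the line $y=0$. Indeed, $-e_1$ never succeeds, and $e_1$ fails only at the points $(\bar z_j,0)$, where $\pm e_2$ give no decrease. The step sizes tend to zero, so the run visits $[\bar z_j+1,\bar z_j+2]\times\{0\}$ for every large $j\in\mathcal J$. There $\partial f/\partial y=1$. □

## 6 Extensions to continuous gradients

If no rate is required, Assumptions 2.2 and 3.2 can be relaxed. The following theorem contains both Theorems 4.1 and 5.1 of [9].

**Theorem 6.1.** *Let Assumption 3.1 hold for Algorithm 2.1. Suppose that $\rho$ is nondecreasing with $\rho(\alpha)=o(\alpha)$ as $\alpha\to0^+$, and that the sets $\mathcal D_k$ are $q_0$-probabilistically $\kappa$-descent for some $\kappa\in(0,1]$. Then almost surely every accumulation point of $\{x_k\}$ is stationary. If $\nabla f$ is uniformly continuous, then $\|g_k\|\to0$ almost surely.*

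**Setup.** Fix $\epsilon>0$ and a closed set $\mathcal X$ such that $\nabla f$ is uniformly continuous on $\mathcal X^+=\{x:\operatorname{dist}(x,\mathcal X)\le1\}$. Choose $\delta\in(0,1/2]$ such that

$$\|\nabla f(x)-\nabla f(y)\|\le\kappa\epsilon/2\quad\text{for all }x,y\in\mathcal X^+\text{ with }\|x-y\|\le\delta.$$

Let $\sigma_0=q_0\gamma+(1-q_0)\theta-1$. Then $\sigma_0>q_0\log\gamma+(1-q_0)\log\theta=0$. Choose a positive $a\le\min\{\delta,\sigma_0\delta/(2\gamma)\}$ such that $\rho(\alpha)<\kappa\epsilon\alpha/2$ for all $\alpha\le a$. Define the event $E_k=\{x_k\in\mathcal X,\ \|g_k\|>2\epsilon\}$.

**Lemma 6.1.** *Under the assumptions of Theorem 6.1, $\mathbb P(\sup_{j\ge k}\alpha_j>a\mid\mathcal F_k)\ge1/2$ on $E_k$.*

**Proof.** The assertion is trivial if $\alpha_k>a$, so we work on $E_k\cap\{\alpha_k\le a\}$. Let

$$\tau=\inf\Big\{j\ge k:\ \alpha_j>a\ \text{ or }\ \sum_{k\le i<j}\alpha_i>\delta\Big\}.$$

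For $k\le j<\tau$, we have $\|x_j-x_k\|\le\delta$. Hence $\|g_j\|>\epsilon$, and the ball of radius $\alpha_j$ about $x_j$ lies in $\mathcal X^+$. By the mean value theorem, any unit vector $d$ with $-g_j^{\mathsf T}d\ge\kappa\|g_j\|$ gives a decrease of at least $\kappa\epsilon\alpha_j/2>\rho(\alpha_j)$. Thus $\mathbb P(Y_j=1\mid\mathcal F_j)\ge q_0$ for $k\le j<\tau$.

It follows that $\{\log\alpha_{j\wedge\tau}\}_{j\ge k}$ is a submartingale bounded above by $\log(\gamma a)$, so it converges almost surely. Its increments before $\tau$ are bounded away from zero in absolute value. Therefore $\tau<\infty$ almost surely.

We also have $\mathbb E[\alpha_{j+1}-\alpha_j\mid\mathcal F_j]\ge\sigma_0\alpha_j$ for $k\le j<\tau$. Telescoping gives

$$\mathbb E\Big[\sum_{k\le j<\tau}\alpha_j\ \Big|\ \mathcal F_k\Big]\le\frac{\gamma a}{\sigma_0}\le\frac\delta2.$$

So this sum is at most $\delta$ with conditional probability at least $1/2$. In that case $\alpha_\tau>a$. □

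**Proof of Theorem 6.1.** Let $A_N=\{\sup_{j\ge N}\alpha_j>a\}$. By Lemma 6.1, $\mathbb P(A_N\mid\mathcal F_k)\ge\frac12\mathbf 1_{E_k}$ for $k\ge N$. By Lévy's zero–one law [6, Chapter 4], the left side tends to $\mathbf 1_{A_N}$ almost surely as $k\to\infty$. Up to a null set, the event that infinitely many $E_k$ occur is therefore contained in $\bigcap_NA_N$. This intersection is empty by Lemma 3.1(a).

For the first assertion, apply this with $\epsilon=1/i$ and $\mathcal X=\{x:\|x\|\le i\}$ for $i=1,2,\dots$. For the second, take $\epsilon=1/i$ and $\mathcal X=\mathbb R^n$. □

## 7 Concluding remarks

For Hölder gradients and power forcing functions, Theorems 4.1 and 5.1 identify the exact summability of the gradients under Assumption 2.1. The exponent is $r$ above the threshold $q_0$ and doubles at the threshold. Both questions of [9] are answered: the full limit holds almost surely for probabilistic direct search with $\gamma>1$, and it can fail for $\gamma=1$.

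Two questions about uniform polling remain.

- When $p>1+\nu$, our lower bounds use specially chosen directions. What are the optimal exponents for uniform polling in this range?
- Theorem 6.1 does not cover uniform polling with $m=m_0$ and $n\ge2$, for which we need a Hölder gradient. Which moduli of continuity of $\nabla f$ ensure (1.2) in this case?
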